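# A SHORT CONVERGENCE PROOF FOR A SEQUENTIAL QUADRATIC PROGRAMMING ALGORITHM FOR NONLINEAR MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the global and superlinear convergence of the minimax algorithm of Q.-J. Hu and J.-Z. Hu is given a short, self-contained proof. The hypotheses are theirs. Global convergence uses continuous differentiability, a linear independence condition, compact level sets, and bounded, uniformly positive definite Hessian approximations. The rate also uses continuous second derivatives, second-order sufficiency at one accumulation point, and a Dennis–Moré condition. Strict complementarity is not assumed. The local analysis rests on one inequality between function values. Applied at the current iterate, it shows that the unit step is accepted. Applied at the solution, it gives both the convergence of the whole sequence and the superlinear rate.

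## 1. INTRODUCTION

Consider the finite minimax problem

$$
(P)\qquad \min\{F(x)\mid x\in\mathbb R^n\},\qquad F(x)=\max_{j\in I}f_j(x),\quad I=\{1,\dots,m\}.
$$

Let $\Lambda=\{\lambda\in\mathbb R^m:\lambda\ge0,\ \sum_j\lambda_j=1\}$ and $L(x,\lambda)=\sum_j\lambda_jf_j(x)$. Derivatives of $L$ are always taken with respect to $x$. We have

$$
L(x,\lambda)\le F(x)\qquad(x\in\mathbb R^n,\ \lambda\in\Lambda), \tag{1.1}
$$

with equality exactly when $\lambda_j(f_j(x)-F(x))=0$ for all $j$. The usual definition of stationarity can therefore be written as follows: $x$ is a *stationary point* of (P), with *multiplier* $\lambda\in\Lambda$, if

$$
\nabla L(x,\lambda)=0,\qquad L(x,\lambda)=F(x). \tag{1.2}
$$

Sequential quadratic programming methods for (P) must guard against the Maratos effect, in which the line search rejects good full steps. Fletcher [6] used second-order corrections for this purpose, and Zhou and Tits [12] used a nonmonotone line search. Hu and Hu [8] combined the two devices with a reduced quadratic program. Their main result [8, Theorem 4.4] is that the resulting globally convergent algorithm converges superlinearly without strict complementarity.

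The local analysis in [8] has three separate parts. The stationary point is shown to be isolated, so that the iterates converge. The unit step is justified by a case analysis on active indices. Finally, the rate is obtained from the uniform invertibility of a projected Karush–Kuhn–Tucker matrix. For the first and third parts, and for global convergence, the reader is referred to analogous proofs elsewhere.

There is also a general theory of the rate. Womersley [10] treated composite functions under strict complementarity. Bonnans [1] and Burke and Engle [3] work with stability properties of generalised equations. Fernández, Izmailov and Solodov [5] derive the primal rate from an error bound for the Karush–Kuhn–Tucker system under second-order sufficiency alone. Their approach was extended to composite problems by Sarabi [9] and refined by Wu, Wang and Hu [11]. These results cover many problems besides (P). However, the primal-rate theorems start from a convergent sequence of full steps. They can replace the third part above, once the error bound is proved, but the first two parts remain.

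In this paper, we replace all three parts by one inequality. Let $d^k$ be the search direction at $x^k$, let $\lambda^k$ be its multiplier, and let $y^k$ be the point reached by the corrected full step. Under the hypotheses (H1)–(H6) of [8], recalled below, we show that for $w$ near $y^k$,

$$
F(w)\ge F(y^k)+\tfrac12(w-y^k)^T\nabla^2L(x^k,\lambda^k)(w-y^k)+o\big(\|d^k\|^2+\|w-y^k\|^2\big).
$$

Taking $w=x^k$ gives the unit step. Taking $w$ to be the solution gives convergence and the rate together. We need no error bound, no isolation theorem, no bound on the inverse of a Karush–Kuhn–Tucker matrix, and no identification of the indices active at the solution. Global convergence is also proved in full. The only tools are Taylor's formula, compactness, and the optimality conditions of a convex quadratic program.

Several ingredients are known. The backward shift of indices in Theorem 3.1 is due to Grippo, Lampariello and Lucidi [7]. The comparison of $F$ with $L$ in Lemma 4.1 is the usual purpose of a second-order correction, and it occurs within the proof of [8, Theorem 4.3]. Comparing objective values, and taking limits of normalised errors, are standard in second-order and perturbation theory (see [2]). Our contribution is the shorter proof obtained by drawing every local conclusion from the inequality above.

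Section 2 recalls the algorithm. Section 3 treats global convergence, Section 4 proves the main theorem, and Section 5 contains some comments.

## 2. ALGORITHM

Write $g_j=\nabla f_j$ and

$$
I(x)=\{j\in I:f_j(x)=F(x)\},\qquad I(x,\varepsilon)=\{j\in I:f_j(x)\ge F(x)-\varepsilon\}.
$$

Let $M(x,\varepsilon)$ be the matrix with columns $\binom{g_j(x)}{-1}$, $j\in I(x,\varepsilon)$. The first two hypotheses are in force throughout.

**(H1)** Each $f_j$ is continuously differentiable.

**(H2)** For every $x$, the vectors $\binom{g_j(x)}{-1}$, $j\in I(x)$, are linearly independent.

**ALGORITHM A** ([8]). Choose $\varepsilon_{-1}>0$, $\tau\in(2,3)$, $\alpha\in(0,\frac12)$, $\beta\in(0,1)$, a point $x^0$ and a symmetric positive definite matrix $H_0$. Put $x^{-2}=x^{-1}=x^0$. For $k=0,1,\dots$, perform the following steps.

STEP 1 (pivoting). Let $\varepsilon_k$ be the first number $\varepsilon$ among $\varepsilon_{k-1},\varepsilon_{k-1}/2,\varepsilon_{k-1}/4,\dots$ for which

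$$
\det\big(M(x,\varepsilon)^TM(x,\varepsilon)\big)\ge\varepsilon \tag{2.1}
$$

holds at $x=x^k$. Put $I_k=I(x^k,\varepsilon_k)$ and $A_k=M(x^k,\varepsilon_k)$.

STEP 2 (main direction). Let $(z_k,d^k)$ solve

$$
\min_{z,d}\ z+\tfrac12d^TH_kd\quad\text{subject to}\quad f_j(x^k)+g_j(x^k)^Td-F(x^k)\le z,\ \ j\in I_k. \tag{2.2}
$$

Let $\lambda^k$ be its multiplier, extended by zero outside $I_k$. Write

$$
\ell_j^k=f_j(x^k)+g_j(x^k)^Td^k,\qquad q_k=(d^k)^TH_kd^k.
$$

If $d^k=0$, stop.

STEP 3 (correction). With $\widehat H_k=\operatorname{diag}(H_k,1)$ and $r_j^k=\ell^k_j-f_j(x^k+d^k)-\|d^k\|^\tau$ for $j\in I_k$, solve

$$
\begin{pmatrix}\widehat H_k&A_k\\A_k^T&0\end{pmatrix}\begin{pmatrix}s^k\\ \nu^k\end{pmatrix}=\begin{pmatrix}0\\r^k\end{pmatrix},\qquad s^k=\begin{pmatrix}\tilde d^k\\ \tilde z_k\end{pmatrix}. \tag{2.3}
$$

If $\|\tilde d^k\|>\|d^k\|$, reset $\tilde d^k=0$.

STEP 4 (line search). Put $\Phi_k=\max_{l=0,1,2}F(x^{k-l})$. Let $t_k$ be the first number $t$ among $1,\beta,\beta^2,\dots$ for which

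$$
F(x^k+td^k+t^2\tilde d^k)\le\Phi_k-\alpha tq_k. \tag{2.4}
$$

STEP 5 (update). Put $x^{k+1}=x^k+t_kd^k+t_k^2\tilde d^k$ and choose a symmetric positive definite $H_{k+1}$.

In [8], $H_{k+1}$ comes from a modified BFGS formula. The choice matters here only through (H3) and (H6) below.

Eliminating $z$ from (2.2) leaves a strongly convex function of $d$, so (2.2) has a unique solution. A multiplier exists because the constraints are linear. The system (2.3) is the optimality system of

$$
\min\{\tfrac12s^T\widehat H_ks\mid A_k^Ts=r^k\}, \tag{2.5}
$$

and it is uniquely solvable because $A_k$ has full column rank.

**LEMMA 2.1.** *The output of Step 2 satisfies $\lambda^k\in\Lambda$ and*

$$
\max_{j\in I_k}\ell_j^k=\sum_{j\in I_k}\lambda_j^k\ell_j^k=L(x^k,\lambda^k)-q_k\le F(x^k)-q_k, \tag{2.6}
$$

$$
\nabla L(x^k,\lambda^k)=-H_kd^k,\qquad 0\le F(x^k)-L(x^k,\lambda^k)\le\|d^k\|\max_{j\in I}\|g_j(x^k)\|. \tag{2.7}
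$$

*In particular, $x^k$ is stationary if $d^k=0$.*

PROOF: The optimality conditions of (2.2) say that $\lambda^k\in\Lambda$, that $\nabla L(x^k,\lambda^k)=-H_kd^k$, and that $\ell^k_j\le F(x^k)+z_k$ on $I_k$, with equality when $\lambda_j^k>0$. Together with (1.1), this gives (2.6). For $j\in I(x^k)\subseteq I_k$, (2.6) yields $F(x^k)+g_j(x^k)^Td^k\le L(x^k,\lambda^k)$, which completes (2.7). ∎

## 3. GLOBAL CONVERGENCE

We add two hypotheses.

**(H3)** There are $a,b>0$ with $a\|d\|^2\le d^TH_kd\le b\|d\|^2$ for all $d$ and $k$.

**(H4)** The level set $\Omega=\{x:F(x)\le F(x^0)\}$ is compact.

REMARK 1. In [8], (H4) is printed with $f$ in place of $F$. The objective must be meant there. A componentwise reading would admit $f_1=e^x$, $f_2=-e^x$, which has no stationary point, contrary to [8, Lemma 3.1 and Theorem 3.1].

**LEMMA 3.1.** *Under (H1)–(H4), Algorithm A is well defined and its iterates lie in $\Omega$. Moreover:*

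(i) *there is $\bar\varepsilon>0$ with $\varepsilon_k\ge\bar\varepsilon$ for all $k$;*

(ii) *for each $\delta>0$ there is $c(\delta)>0$ such that $t_k\ge c(\delta)$ whenever $\|d^k\|\ge\delta$.*

PROOF: We argue by induction, assuming $x^0,\dots,x^k\in\Omega$. No constant below depends on $k$.

(i) There is $\eta>0$ such that (2.1) holds for all $x\in\Omega$ and $0<\varepsilon\le\eta$. Otherwise (2.1) fails along a sequence $(x,\varepsilon)\to(\bar x,0)$ on which $I(x,\varepsilon)$ is a fixed set $J$. In the limit, $J\subseteq I(\bar x)$ and the corresponding Gram determinant at $\bar x$ vanishes, contradicting (H2). So Step 1 halves only numbers larger than $\eta$, and it ends with $\varepsilon_k\ge\bar\varepsilon:=\min\{\varepsilon_{-1},\eta/2\}$.

(ii) By (H3), (H4) and the first relation in (2.7), $d^k$ is bounded uniformly in $k$. Hence so are $\tilde d^k$ and $q_k$. For all $t>0$ below a fixed threshold,

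$$
f_j(x^k)+tg_j(x^k)^Td^k\le F(x^k)-tq_k\qquad(j\in I).
$$

For $j\in I_k$ this follows from (2.6), since the left side is $(1-t)f_j(x^k)+t\ell_j^k$. For $j\notin I_k$ it follows from $f_j(x^k)<F(x^k)-\bar\varepsilon$. The gradients are uniformly continuous on bounded sets, so

$$
F(x^k+td^k+t^2\tilde d^k)\le F(x^k)-tq_k+o(t)\qquad(t\downarrow0),
$$

uniformly in $k$. If $\|d^k\|\ge\delta$, then $q_k\ge a\delta^2$, so (2.4) holds for all $t$ below a threshold depending only on $\delta$. Thus Step 4 ends and (ii) holds.

Finally, $F(x^{k+1})\le\Phi_k\le F(x^0)$, which completes the induction. ∎

**THEOREM 3.1.** *Under (H1)–(H4), Algorithm A either stops at a stationary point of (P), or generates an infinite sequence with $d^k\to0$. In the second case, every accumulation point of $\{(x^k,\lambda^k)\}$ satisfies (1.2). In particular, every accumulation point of $\{x^k\}$ is stationary.*

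PROOF: The finite case is covered by Lemma 2.1. In the infinite case, (2.4) shows that $\Phi_k$ is nonincreasing, and by (H4) it has a finite limit $\Phi$. Call an infinite index set $K$ *good* if $F(x^{k+1})\to\Phi$ along $K$. Along a good set,

$$
\alpha a\,t_k\|d^k\|^2\le\Phi_k-F(x^{k+1})\to0,
$$

so $d^k\to0$ by Lemma 3.1(ii). Since $\|x^{k+1}-x^k\|\le2\|d^k\|$ and $F$ is uniformly continuous on $\Omega$, also $F(x^k)\to\Phi$ along $K$. That is, the shifted set $K-1$ is good as well (negative indices being discarded).

Now take $K=\{k:F(x^{k+1})\ge\Phi\}$. For every $k$, it contains one of $k,k+1,k+2$, because $\Phi_{k+3}\ge\Phi$. It is good, because $F(x^{k+1})\le\Phi_k$. So the three good sets $K$, $K-1$, $K-2$ cover all indices, and $d^k\to0$. The other assertions follow by taking limits in (2.7), since $\Lambda$ is compact. ∎

## 4. RATE OF CONVERGENCE

From now on, the sequence $\{x^k\}$ is infinite. Put

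$$
y^k=x^k+d^k+\tilde d^k,\qquad W_k=\nabla^2L(x^k,\lambda^k).
$$

The last two hypotheses of [8] are as follows. The second is a condition of Dennis–Moré type [4].

**(H5)** (i) Each $f_j$ is twice continuously differentiable.

(ii) The sequence $\{x^k\}$ has an accumulation point $x^*$, with multiplier $\mu^*$, such that $W=\nabla^2L(x^*,\mu^*)$ satisfies

$$
u^TWu>0\quad\text{whenever } u\ne0\text{ and }(g_j(x^*)-g_{j_0}(x^*))^Tu=0\text{ for all }j\in I^+.
$$

Here $I^+=\{j:\mu_j^*>0\}$ and $j_0$ is some index in $I^+$.

**(H6)** $\|(W_k-H_k)d^k\|=o(\|d^k\|)$.

The multiplier $\mu^*$ exists by Theorem 3.1. It is unique by (H2), since it vanishes outside $I(x^*)$ and solves $\sum_j\mu_j^*\binom{g_j(x^*)}{-1}=\binom{0}{-1}$.

All points considered below lie in a fixed closed ball, on which the Hessians $\nabla^2f_j$ are bounded and uniformly continuous. Also $\lambda^k\in\Lambda$ and $d^k\to0$. The Taylor remainders are therefore uniform in $k$, although $\{x^k\}$ is not yet known to converge.

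The first lemma contains all that we need about the correction.

**LEMMA 4.1.** *Under (H1)–(H4) and (H5)(i),*

$$
\tilde d^k=O(\|d^k\|^2),\qquad F(y^k)=L(y^k,\lambda^k)+O(\|d^k\|^3).
$$

PROOF: Since $\tau>2$, Taylor's formula gives $r^k=O(\|d^k\|^2)$. The vector $A_k(A_k^TA_k)^{-1}r^k$ is feasible for (2.5). By Cramer's rule it is $O(\|d^k\|^2)$, because $A_k$ is bounded and $\det(A_k^TA_k)\ge\bar\varepsilon$. By (H3), the minimiser $s^k$ is also $O(\|d^k\|^2)$. This proves the first estimate and shows that $\tilde d^k$ is not reset for large $k$.

The equation $A_k^Ts^k=r^k$ reads $g_j(x^k)^T\tilde d^k=\tilde z_k+r_j^k$. Hence, for $j\in I_k$,

$$
\begin{aligned}
f_j(y^k)&=f_j(x^k+d^k)+g_j(x^k)^T\tilde d^k+O(\|d^k\|^3)\\
&=\ell_j^k+\big(\tilde z_k-\|d^k\|^\tau\big)+O(\|d^k\|^3).
\end{aligned}
$$

The bracket does not depend on $j$. By the first equality in (2.6), the maximum of these numbers and their $\lambda^k$-weighted average differ by $O(\|d^k\|^3)$. The average is $L(y^k,\lambda^k)$. For large $k$ the maximum is $F(y^k)$, because $y^k-x^k\to0$ and $f_j(x^k)<F(x^k)-\bar\varepsilon$ for $j\notin I_k$. ∎

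We can now prove the inequality announced in the introduction.

**LEMMA 4.2.** *Assume (H1)–(H4), (H5)(i) and (H6). If $w^k-y^k\to0$ along an infinite index set, then along that set*

$$
F(w^k)\ge F(y^k)+\tfrac12(w^k-y^k)^TW_k(w^k-y^k)+o\big(\|d^k\|^2+\|w^k-y^k\|^2\big). \tag{4.1}
$$

PROOF: By Lemma 4.1, (2.7) and (H6),

$$
\nabla L(y^k,\lambda^k)=-H_kd^k+W_kd^k+o(\|d^k\|)=o(\|d^k\|).
$$

Put $v=w^k-y^k$. By (1.1) and Taylor's formula at $y^k$,

$$
F(w^k)\ge L(w^k,\lambda^k)=L(y^k,\lambda^k)+o(\|d^k\|)\,\|v\|+\tfrac12v^TW_kv+o(\|v\|^2).
$$

Lemma 4.1 allows us to replace $L(y^k,\lambda^k)$ by $F(y^k)$, and (4.1) follows. ∎

We first apply (4.1) at the current iterate.

**THEOREM 4.1.** *Under (H1)–(H4), (H5)(i) and (H6), $t_k=1$ for all large $k$.*

PROOF: Take $w^k=x^k$, so that $w^k-y^k=-d^k+O(\|d^k\|^2)$. By (4.1) and (H6),

$$
F(y^k)\le F(x^k)-\tfrac12q_k+o(\|d^k\|^2).
$$

Since $\alpha<\frac12$, $q_k\ge a\|d^k\|^2$ and $F(x^k)\le\Phi_k$, condition (2.4) holds with $t=1$ for large $k$. ∎

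Applying (4.1) at $x^*$ gives the main theorem.

**THEOREM 4.2** ([8, Theorems 4.2 and 4.4]). *Under (H1)–(H6), the whole sequence $\{x^k\}$ converges to $x^*$, and*

$$
\|x^{k+1}-x^*\|=o(\|x^k-x^*\|).
$$

PROOF: For large $k$ we have $x^{k+1}=y^k$ by Theorem 4.1. For such $k$, put

$$
\rho_k=\|x^k-x^*\|+\|x^{k+1}-x^*\|,\qquad u^k=\frac{x^{k+1}-x^*}{\rho_k}.
$$

By Lemma 4.1, $\rho_k\ge\|d^k+\tilde d^k\|\ge\frac12\|d^k\|>0$ for large $k$. Also $\|u^k\|\le1$.

*We claim that $u^k\to0$ along every subsequence on which $x^k\to x^*$.*

By compactness we may suppose that $u^k\to u$ and that $\lambda^k$ converges along the subsequence, and we must show that $u=0$. Theorem 3.1 and the uniqueness of the multiplier give $\rho_k\to0$ and $\lambda^k\to\mu^*$, so $W_k\to W$. Then (4.1), with $w^k=x^*$, becomes

$$
F(x^{k+1})-F(x^*)\le-\tfrac12\rho_k^2\,u^TWu+o(\rho_k^2). \tag{4.2}
$$

The definition of $F$, together with (1.1) and (1.2), gives two lower bounds for the left side of (4.2):

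$$
\begin{aligned}
f_j(x^{k+1})-f_j(x^*)&=\rho_k\,g_j(x^*)^Tu+o(\rho_k)\qquad(j\in I(x^*)),\\
L(x^{k+1},\mu^*)-L(x^*,\mu^*)&=\tfrac12\rho_k^2\,u^TWu+o(\rho_k^2).
\end{aligned}
$$

Insert each in (4.2), divide by $\rho_k$ and $\rho_k^2$ respectively, and pass to the limit. We obtain

$$
g_j(x^*)^Tu\le0\quad(j\in I(x^*)),\qquad u^TWu\le0. \tag{4.3}
$$

Since $I^+\subseteq I(x^*)$ and $\sum_{j\in I^+}\mu_j^*g_j(x^*)^Tu=0$, it follows that $g_j(x^*)^Tu=0$ for all $j\in I^+$. Now (H5)(ii) forces $u=0$, which proves the claim.

By the claim, there are $\delta>0$ and $k_0$ such that $\|u^k\|\le\frac13$ whenever $k\ge k_0$ and $\|x^k-x^*\|\le\delta$. Otherwise we could select a subsequence with $x^k\to x^*$ and $\|u^k\|>\frac13$. The inequality $\|u^k\|\le\frac13$ says exactly that

$$
\|x^{k+1}-x^*\|\le\tfrac12\|x^k-x^*\|.
$$

As $x^*$ is an accumulation point, some $x^k$ with $k\ge k_0$ lies within $\delta$ of $x^*$. From that index on, the error is at least halved at every step, so $x^k\to x^*$. The claim therefore applies to the whole sequence, and

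$$
\|x^{k+1}-x^*\|=\frac{\|u^k\|}{1-\|u^k\|}\,\|x^k-x^*\|=o(\|x^k-x^*\|).\qquad∎
$$

REMARK 2. Hypothesis (H5)(ii) was used only to supply an accumulation point at which (4.3) has no solution $u\ne0$. This is the ordinary second-order sufficient condition, so Theorem 4.2 remains true with it in place of the strong condition. For convergent sequences of full steps, the ordinary condition was already known to suffice for the rate [5, 9].

## 5. CONCLUDING REMARKS

Under the hypotheses of [8], we have proved global convergence, acceptance of the unit step, convergence of the whole sequence and the one-step superlinear rate. The last three all follow from (4.1).

The proof also shows why strict complementarity is unnecessary. Up to third-order terms, the values $f_j(y^k)$, $j\in I_k$, differ from the linearised values $\ell_j^k$ by a common shift. Hence $L(\cdot,\lambda^k)$ is a smooth minorant of $F$ that nearly touches it at $y^k$, and by (H6) it is nearly stationary there. These facts hold whichever constraints of (2.2) are active, so the active sets never have to settle.

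## REFERENCES

[1] J. F. Bonnans, 'Local analysis of Newton-type methods for variational inequalities and nonlinear programming', *Appl. Math. Optim.* **29** (1994), 161–186.

[2] J. F. Bonnans and A. Shapiro, *Perturbation analysis of optimization problems* (Springer, New York, 2000).

[3] J. V. Burke and A. Engle, 'Strong metric (sub)regularity of KKT mappings for piecewise linear-quadratic convex-composite optimization', arXiv:1805.01073.

[4] J. E. Dennis and J. J. Moré, 'A characterization of superlinear convergence and its application to quasi-Newton methods', *Math. Comp.* **28** (1974), 549–560.

[5] D. Fernández, A. F. Izmailov and M. V. Solodov, 'Sharp primal superlinear convergence results for some Newtonian methods for constrained optimization', *SIAM J. Optim.* **20** (2010), 3312–3334.

[6] R. Fletcher, 'Second order corrections for non-differentiable optimization', in *Numerical analysis* (G. A. Watson, editor), Lecture Notes in Math. 912 (Springer, Berlin, 1982), 85–114.

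[7] L. Grippo, F. Lampariello and S. Lucidi, 'A nonmonotone line search technique for Newton's method', *SIAM J. Numer. Anal.* **23** (1986), 707–716.

[8] Q.-J. Hu and J.-Z. Hu, 'A sequential quadratic programming algorithm for nonlinear minimax problems', *Bull. Austral. Math. Soc.* **76** (2007), 353–368.

[9] M. E. Sarabi, 'Primal superlinear convergence of SQP methods in piecewise linear-quadratic composite optimization', arXiv:2007.06187.

[10] R. S. Womersley, 'Local properties of algorithms for minimizing nonsmooth composite functions', *Math. Programming* **32** (1985), 69–89.

[11] Y. Wu, Y. Wang and Y. Hu, 'On primal superlinear convergence of stabilized sequential quadratic programming', arXiv:2611.36313.

[12] J. L. Zhou and A. L. Tits, 'Nonmonotone line search for minimax problems', *J. Optim. Theory Appl.* **76** (1993), 455–476.
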